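# The Exact Price of a Probability Guarantee in Maximum Inner Product Search

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Hashing methods for the $c$-approximate maximum inner product search ($c$-AMIP) problem lower their error rate by storing every object in more tables. We determine how much one table is worth. Suppose that the normalized maximum inner product is at least $s$, and put $\alpha=(1-c)s/(1-cs)$. For $1-\alpha^2<\rho<1$, let
$$E(\alpha,\rho)=\frac{(\alpha-\sqrt{1-\rho})^2}{1-\alpha^2}.$$
For every $\varepsilon>0$, we give an index with $m$ tables that works on any set of $n$ objects in $\mathbb R^d$, has expected query time $O(mdn^{\rho+\varepsilon})$, and has error rate at most $n^{-m(E-\varepsilon)}$. We then prove that the exponent $mE$ cannot be improved when $m=n^{o(1)}$ and $d\gg m\log n$. The lower bound allows any data-dependent placement of $mn$ copies, provided that the places to be read are chosen from the query and a directory of $o(n)$ bits. It also holds for $n^\rho$ adaptive accesses to $m$ tables sorted by data-independent keys. In these models, no way of correlating the tables gives a better exponent than independent repetition of our table.

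**key words:** maximum inner product search, locality sensitive hashing, error exponent, lower bound

## 1. Introduction and Related Work

Given a dataset $D\subset\mathbb R^d$ and a query $q$, maximum inner product search asks for the object of $D$ whose inner product with $q$ is largest. The main attraction of locality sensitive hashing (LSH) for this task is that its error rate $\delta$ is bounded for every query. Lu and Kudo [1] observed that earlier guarantees, such as that of H2-ALSH [2], become useful only after costly repetition. Their method AdaLSH keeps a fixed set of $m$ tables and meets the requested $\delta$ by widening its search windows. This raises a basic question: *with $m$ tables and a given query time, how small can $\delta$ be?*

Existing approaches fall into three classes.

(1) Methods that amplify a constant success probability by repetition or voting [1]–[4]. Their analyses credit each table with at most a constant factor in $\delta$.

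(2) Methods that probe many buckets in few tables [5]–[7]. For near-linear space, Andoni, Laarhoven, Razenshteyn and Waingarten [7] obtain the query exponent $1-\alpha^2$ at a constant error rate. Smaller error rates are again obtained by repetition.

(3) Methods that correlate the tables, so that one succeeds where another fails. This is the idea of SOAR [8] and of the Las Vegas constructions [9]–[11].

The lower bounds for randomized search in [7], [12], [13] concern constant error rates. Lower bounds of order $\log(1/\delta)$ are known for sketch length [14]. To our knowledge, the optimal relation between tables, time and error rate has not been determined, and it was not known whether the third class can beat repetition with few tables. We obtain two results.

(1) **An index, BarrierLSH** (Theorem 1). On every dataset, each table multiplies the error rate by $n^{-E(\alpha,\rho)+\varepsilon}$. The parameters $c$, $s$ and $\rho$ are chosen at query time.

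(2) **A matching lower bound** (Theorem 2). In the two models of Sect. 4.1, with $m=n^{o(1)}$ and $d\gg m\log n$, the error rate is at least $n^{-m(E(\alpha,\rho)+o(1))}$.

Equivalently, the optimal query exponent for the error rate $\delta=n^{-me}$ is
$$\rho=1-\left(\alpha-\sqrt{(1-\alpha^2)e}\right)^2,\qquad 0<e<\frac{\alpha^2}{1-\alpha^2}.$$
This curve starts at the exponent of [7] and ends at that of a linear scan.

**Table 1** Guarantees with near-linear space. Factors of $d$ are omitted.

| Method | Copies per object | Error rate | Query time |
|---|---|---|---|
| AdaLSH [1] | $m$ | any $\delta>e^{-m/2}$ | no bound given |
| [7], repeated | $n^{o(1)}\log(1/\delta)$ | $\delta$ | $n^{1-\alpha^2+o(1)}\log(1/\delta)$ |
| BarrierLSH | $m$ | $n^{-m(E-\varepsilon)}$ | $mn^{\rho+\varepsilon}$ |

For one table and random data, the value of $E$ comes from a routine calculation with spherical caps. The work lies in attaining it on all datasets and, above all, in ruling out every correlated design.

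Several ingredients are borrowed. The index combines the removal of clusters [15], the padding of vectors [16], and a pruning rule in the style of sequential decoding [17]. The lower bound uses hypercontractivity as in [7], [12], and then turns an index into a protocol for testing the correlation of two Gaussian vectors. That testing problem was studied by Hadar, Liu, Polyanskiy and Shayevitz [18], and shortening a message by hashing is the binning idea of [19]. We need a sharp bound for it, which is Lemma 2. The first step of its proof, differentiating relative entropy along two diffusions, is a standard technique [20].

## 2. Preliminaries

### 2.1 Notations and Problem Setting

Here $n=|D|$. By scaling, all objects lie in the unit ball and $\|q\|=1$. The *score* of $o$ is $\langle o,q\rangle$, and $o^*$ is an object of maximum score.

For $c,s\in(0,1)$, an instance $(D,q)$ is *valid* if $\langle o^*,q\rangle\ge s$. The search succeeds if it returns $\hat o$ with $\langle\hat o,q\rangle\ge c\langle o^*,q\rangle$. The *error rate* is the supremum of the failure probability over valid instances. Throughout,
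$$\alpha=\frac{(1-c)s}{1-cs},\qquad \tau=\sqrt{1-\rho}\in(0,\alpha),\qquad E(\alpha,\rho)=\frac{(\alpha-\tau)^2}{1-\alpha^2}.$$
Running times count real arithmetic operations and Gaussian samples. Information is measured in nats.

### 2.2 Brief Review of AdaLSH

AdaLSH groups the objects by norm and projects their directions onto $m$ Gaussian lines. An object is verified once it falls into the query's window on half of the lines. The analysis requires a collision probability of $1/2+\sqrt{\ln(1/\delta)/(2m)}$ on each line. Hence it applies only when $\delta>e^{-m/2}$, and it does not bound the query time. In the experiments of [1], the method is weakest on homocentric data, where all norms are nearly equal. Our hard instances are also homocentric.

## 3. BarrierLSH

Fix $\varepsilon>0$. We support all $c\le1-\varepsilon$ and $s\in[\varepsilon,1-\varepsilon]$, so that $\varepsilon^2\le\alpha\le1-\varepsilon$. Choose $\eta>0$ small in terms of $\varepsilon$, and then an integer $\Lambda$ large in terms of $\varepsilon$ and $\eta$. Constants in $O(\eta)$ depend only on $\varepsilon$. Put
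$$b=\sqrt{2\ln\Lambda},\quad \lambda=\eta^2/\Lambda,\quad J=4/\lambda,\quad \zeta=\eta/\sqrt J,\quad H=\lfloor(1-\eta)\log_\Lambda n\rfloor .$$

### 3.1 The Indexing Phase

The $m$ tables are independent copies of the following tree. A node has a set of objects, orthonormal directions $z_1,\dots,z_j$, and a center $u$ in their span. Let $\Pi$ be the projection onto the orthogonal complement of this span, and let $R=\sqrt{1-\|u\|^2}$. The root has all of $D$, no directions, and $u=0$. Each node is processed in two steps.

**Peeling.** Find a unit vector $z$ in the range of $\Pi$ for which the mean of $\langle o,z\rangle^2$ over the remaining objects is at least half of its maximum. An approximate top eigenvector will do. If this mean is below $\lambda/2$, or no objects remain, stop.

Otherwise, remove all objects with $\langle o,z\rangle^2\ge\lambda/4$. Group them by the value $v$ obtained by rounding $\langle o,z\rangle$ toward zero to a multiple of $\zeta$. Each group forms a *peel child*, with the extra direction $z$ and the center $u+vz$. Then repeat. The objects left at the end form the *core* of the node.

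**Hashing.** The *depth* of a node is the number of hash edges above it. If the depth is less than $H$, draw fresh independent standard Gaussian vectors $g_1,\dots,g_\Lambda\in\mathbb R^{d+1}$. Rounding toward zero ensures that $\|\Pi o\|\le R$, so we may define the unit vector
$$\tilde o=\left(\Pi o/R,\ \sqrt{1-\|\Pi o\|^2/R^2}\right),$$
with $\tilde o=(0,1)$ if $R=0$. Each core object goes to the *hash child* $i$ that maximizes $\langle g_i,\tilde o\rangle$. Hash children inherit the directions and the center. Empty children are omitted.

Every object ends in exactly one core of depth $H$. A table is therefore one array of $n$ entries, in which every core is contiguous.

Each peeling round removes at least a fraction $\lambda/4$ of the remaining objects, so a node has $O(\log n)$ peel children. Since $\sum_i\langle o,z_i\rangle^2\le1$, a path has at most $J$ peel edges. Hence the number of possible addresses of nodes at depth $h$ is at most
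$$\Lambda^h(\log n)^{O(1)}. \tag{1}$$
In particular, a tree has $n^{1-\eta+o(1)}$ nodes. It is built in time $n\cdot\mathrm{poly}(d,\log n)$.

### 3.2 The Query Phase

#### 3.2.1 The Overview

If the search decided separately at each level which children to enter, one unlucky level would lose $o^*$. We instead add up the evidence along a path, and abandon the path only when the sum falls below a linear barrier. The barrier starts far below zero, so losing $o^*$ requires a deviation on the scale of the whole tree.

#### 3.2.2 Basics

Consider a node and let $t=\langle u,q\rangle$. The rounding rule and the Cauchy–Schwarz inequality give, for each of its objects,
$$|\langle o,q\rangle-t-\langle\Pi o,\Pi q\rangle|\le\zeta\sqrt J=\eta,\qquad R\|\Pi q\|\le1-t. \tag{2}$$
The mean of $\langle\Pi o,\Pi q\rangle^2$ over the core is at most $\lambda$. By Markov's inequality,
$$|\langle\Pi o,\Pi q\rangle|\le\eta\quad\text{for all but a fraction }1/\Lambda\text{ of the core.} \tag{3}$$

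A round of the search has a threshold $\sigma\in[s,1]$. Put $\gamma=c(\sigma+\eta)+2\eta$. A node of depth less than $H$ has one of three types.

- It is *high* if $t\ge\gamma$. By (2) and (3), at least half of its core has score at least $c(\sigma+\eta)$.
- It is *low* if $t<\gamma$ and $R\|\Pi q\|<\sigma-\eta-t$. By (2), it contains no object of score at least $\sigma$.
- Otherwise it is *open*. Then $R\|\Pi q\|\ge(1-c)\sigma-4\eta\ge\varepsilon^2/2$.

At an open node, let $\tilde q=(\Pi q/\|\Pi q\|,0)$. For an object of score at least $\sigma$, (2) yields
$$\langle\tilde o,\tilde q\rangle\ge\frac{\sigma-\eta-t}{1-t}\ge\frac{\sigma-\eta-\gamma}{1-\gamma}\ge\frac{(1-c)\sigma-4\eta}{1-c\sigma}\ge\alpha_0, \tag{4}$$
where $\alpha_0=\alpha-4\eta/\varepsilon$. An object satisfying (3) has $|\langle\tilde o,\tilde q\rangle|\le2\eta/\varepsilon^2$.

If $\alpha_0\le\tau$, then $E(\alpha,\rho)\le\varepsilon$, and returning any object meets the guarantee of Theorem 1. We thus assume $\alpha_0>\tau$.

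#### 3.2.3 Fundamental Relationships

Let $\theta=b(\alpha_0-\tau)/(1-\alpha_0^2)$.

**Lemma 1.** *Condition on an open node and its core. Let $o$ be a core object, let $i$ be its hash child, and put $\beta=\langle\tilde o,\tilde q\rangle$ and $X=\langle g_i,\tilde q\rangle$.*

*(a) If $\beta\ge\alpha_0$, then $\mathbb E\exp\left(-\theta\left(X-b(\alpha_0+\tau)/2\right)\right)\le\Lambda^{O(\eta)}$.*

*(b) The mean of $\mathbb E\,e^{\tau bX}$ over the core is at most $\Lambda^{\tau^2+O(\eta)}$.*

**Proof.** We have $X=\beta M+\sqrt{1-\beta^2}\,G$, where $M$ is the maximum of $\Lambda$ independent standard normal variables and $G$ is an independent standard normal variable.

(a) For large $\Lambda$, a standard normal variable exceeds $(1-\eta)b$ with probability at least $\Lambda^{\eta-1}$. Thus $P(M<(1-\eta)b)\le\exp(-\Lambda^\eta)$. Splitting on this event and using Cauchy–Schwarz,
$$\mathbb E\,e^{-\theta\beta M}\le e^{-\theta\alpha_0(1-\eta)b}+e^{\theta^2}\exp(-\Lambda^\eta/2)\le\Lambda^{O(\eta)}e^{-\theta\alpha_0b},$$
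because $\theta\le b/\varepsilon$. The variable $G$ contributes a factor of at most $e^{\theta^2(1-\alpha_0^2)/2}=e^{\theta b(\alpha_0-\tau)/2}$. Multiplying gives (a).

(b) We have $\mathbb E\,e^{b|M|}\le2\Lambda^2$. By Jensen's inequality, $\mathbb E\,e^{\tau bX}\le(2\Lambda^2)^{|\beta|}\Lambda^{\tau^2}$. This is $\Lambda^{\tau^2+O(\eta)}$ for the objects satisfying (3). For the others, summing over all $\Lambda$ children gives the bound $\Lambda^{1+\tau^2}$, and they form a fraction of at most $1/\Lambda$. ∎

#### 3.2.4 Searching Process

The *weight* $V$ of a node is the sum of $\langle g_i,\tilde q\rangle$ over the hash edges above it. The barrier at depth $h$ is
$$w_h=\frac b2\left(h(\alpha_0+\tau)-H(\alpha_0-\tau)\right).$$
Note that $w_H=b\tau H$.

**Algorithm 1: Query phase of BarrierLSH**

**Input:** the query $q$ and the parameters $c,s,\rho$.

For every table and every $\sigma\in\{s,s+\eta,s+2\eta,\dots\}\cap[s,1]$, visit the root. To visit a node of depth $h$:

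1. Visit all its peel children.
2. If $h=H$, read its core.
3. If it is high, read $\lceil\ln^2n\rceil$ independent uniform samples from its core, unless the core is empty.
4. If it is open, visit each hash child whose weight is at least $w_{h+1}$.

**Output:** the object of largest score among those read.

#### 3.2.5 Performance Analysis

**Theorem 1.** *For every $\varepsilon>0$, all sufficiently large $n$, and all $m$ and $d$, BarrierLSH stores $mn$ object identifiers and $mdn^{1-\Omega(1)}$ further words besides the data. For any $c\le1-\varepsilon$, $s\in[\varepsilon,1-\varepsilon]$ and $\rho\in(1-\alpha^2,1)$ given with the query, its expected query time is $O(mdn^{\rho+\varepsilon})$ and its error rate is at most $n^{-m(E(\alpha,\rho)-\varepsilon)}$.*

**Proof.** There are $O(1)$ rounds. Consider one round in one table.

*Visited nodes.* For a fixed child index $i$, we have $\mathbb E\,e^{\tau b\langle g_i,\tilde q\rangle}=\Lambda^{\tau^2}$. Conditioning level by level shows that a fixed address of depth $h$ is visited with probability at most $\Lambda^{\tau^2h}e^{-\tau bw_h}$. By (1), the expected number of visited nodes of depth $h$ is at most $(\log n)^{O(1)}$ times
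$$\Lambda^{h(1+\tau^2)}e^{-\tau bw_h}=\Lambda^{h(1-\tau\alpha_0)+H(\tau\alpha_0-\tau^2)}\le\Lambda^{H(1-\tau^2)}\le n^\rho .$$
Apart from Step 2, a visit costs $O(d\log^2n)$.

*Objects read in Step 2.* Let $\Phi_h$ be the sum of $|\text{core}|\,e^{\tau bV}$ over the visited nodes of depth $h$. Then $\Phi_0=n$, and Lemma 1(b) gives $\mathbb E\,\Phi_{h+1}\le\Lambda^{\tau^2+O(\eta)}\mathbb E\,\Phi_h$. The expected number of objects read is therefore at most
$$e^{-\tau bw_H}\,\mathbb E\,\Phi_H\le n\Lambda^{-H(\tau^2-O(\eta))}\le n^{\rho+O(\eta)}.$$

*Error rate.* Take the round with $\sigma\le\langle o^*,q\rangle<\sigma+\eta$. Follow $o^*$ down the tree, ignoring the barrier, until it lies in the core of a high node or of a node of depth $H$. It never meets a low node. Let $V_h$ be its weight at depth $h$. By (4) and Lemma 1(a), for a constant $C_0=C_0(\varepsilon)$ the stopped process
$$Z_h=\Lambda^{-C_0\eta h}\exp\left(-\theta\left(V_h-hb(\alpha_0+\tau)/2\right)\right)$$
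is a nonnegative supermartingale with $Z_0=1$. If $V_h<w_h$, then
$$Z_h\ge\Lambda^{-C_0\eta H}e^{\theta bH(\alpha_0-\tau)/2}=\Lambda^{H(E(\alpha_0,\rho)-C_0\eta)}.$$
By the maximal inequality, this happens for some $h$ with probability at most $n^{-E(\alpha,\rho)+O(\eta)}$.

Otherwise, the algorithm reads $o^*$ or samples from a high core. In the second case it finds a score of at least $c(\sigma+\eta)\ge c\langle o^*,q\rangle$, except with probability $2^{-\ln^2n}$. The search fails only if all $m$ independent tables fail. Taking $\eta$ small completes the proof. ∎

Like AdaLSH, the index also supports exact search. Use only the round $\sigma=s$, and read every visited high core completely. These cores are disjoint, and at least half of each has score at least $cs$. The error analysis applies to every object of score at least $s$, so a union bound gives the following.

**Corollary 1.** *With the parameters of Theorem 1, suppose that the $k$th largest score is at least $s$ and that $K$ objects have score at least $cs$. Then the exact top $k$ objects are found in expected time $O(md(n^{\rho+\varepsilon}+K))$, except with probability $kn^{-m(E(\alpha,\rho)-\varepsilon)}$.*

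## 4. Optimality

### 4.1 Setup

We consider two models. In both, computation is free, a random seed independent of the input is available, and the returned object must have been read.

A **directory index** has $mn$ slots, each holding at most one object, and a directory of $o(n)$ bits. Both may depend arbitrarily on $D$ and the seed. The set of slots to be read is any function of the query, the directory and the seed. The index has *cost* $n^\rho$ if this set has expected size at most $n^\rho$ on every valid instance. The model includes inverted files with learned centroids and arbitrary spilling rules, as long as the centroids and list boundaries fit into the directory.

BarrierLSH is a directory index when $d=n^{o(1)}$. Its Gaussian vectors come from the seed. Each direction can be taken as $\Pi v/\|\Pi v\|$, where $v$ has $O(\log d)$ bits per coordinate. Thus a tree is described by $n^{1-\eta+o(1)}$ bits.

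A **keyed index** has $m$ tables, each sorted by a key that depends only on the object and the seed. Ties are broken by independent random tags. The $m$ key functions may be arbitrarily correlated. An access returns the entry immediately before or after a chosen key value in a chosen table. The index has *cost* $n^\rho$ if it makes at most $n^\rho$ accesses, which may be fully adaptive. This describes window extension and collision counting on homocentric data, with a cap on the number of accesses.

### 4.2 Comparing Two Correlations

Let $\mu$ be the standard Gaussian measure on $\mathbb R^d$. Let $P_t$ be the Ornstein–Uhlenbeck semigroup, with generator $\mathcal L$, and write $T_\beta=P_{\ln(1/\beta)}$. If $x$ has density $f$ with respect to $\mu$ and $z\sim\mu$ is independent of $x$, then $\beta x+\sqrt{1-\beta^2}\,z$ has density $T_\beta f$. Put
$$\mathrm{Ent}f=\int f\ln f\,d\mu,\qquad \mathcal I(f)=\int\frac{|\nabla f|^2}{f}\,d\mu .$$
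We use three classical facts [21]:

- $\frac{d}{dt}\mathrm{Ent}P_tf=-\mathcal I(P_tf)$.
- The function $e^{2t}\mathcal I(P_tf)$ is nonincreasing in $t$.
- For $r>0$, hypercontractivity states that
$$\int g\,T_\beta h\,d\mu\le\|h\|_{1+r}\,\|g\|_{1+\beta^2/r}. \tag{5}$$

In Lemmas 2 and 3, $\alpha$ is any number in $(0,1)$.

**Lemma 2.** *For $0<\beta<\alpha<1$ and every probability density $f$ with finite entropy,*
$$\mathrm{KL}(T_\beta f\,\|\,T_\alpha f)\le\frac{(\alpha-\beta)^2}{(1-\alpha^2)(1-\beta^2)}\left(\mathrm{Ent}f-\mathrm{Ent}\,T_\beta f\right).$$

**Proof.** First let $f$ be smooth, with bounded derivatives, and bounded between two positive constants. We run the semigroup with two clocks. For $0\le r\le\ln(1/\alpha)$, put
$$A=e^{-r},\qquad B=A-\kappa(A^{-1}-A),\qquad \kappa=\frac{\alpha(\alpha-\beta)}{1-\alpha^2},\qquad t=\ln(1/B).$$
Then $B$ decreases from $1$ to $\beta$, and $t'=dt/dr=1+2\kappa/(AB)$.

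Let $u=P_tf$, $v=P_rf$ and $w=\nabla\ln(u/v)$. Integration by parts gives
$$\begin{aligned}\frac{d}{dr}\mathrm{KL}(u\|v)&=t'\int\mathcal Lu\,\ln\frac uv\,d\mu-\int\frac uv\,\mathcal Lv\,d\mu\\&=\int u\left((1-t')\langle\nabla\ln u,w\rangle-|w|^2\right)d\mu\le\frac{(t'-1)^2}{4}\,\mathcal I(u).\end{aligned}$$
Define
$$F=\frac{\mathcal I(u)}{B^2},\qquad \omega=B^2t',\qquad \psi=\frac{\kappa^2}{A^2\omega}=\frac{\kappa^2}{AB(AB+2\kappa)}.$$
Integrating over $r$, we obtain
$$\mathrm{KL}(T_\beta f\|T_\alpha f)\le\int F\psi\omega\,dr,\qquad \mathrm{Ent}f-\mathrm{Ent}\,T_\beta f=\int F\omega\,dr.$$
The function $F$ is nonincreasing and $\psi$ is increasing. Chebyshev's integral inequality with weight $\omega$ therefore gives
$$\int F\psi\omega\,dr\le\frac{\int\psi\omega\,dr}{\int\omega\,dr}\int F\omega\,dr .$$
The claim follows from
$$\int\omega\,dr=\frac{1-\beta^2}{2},\qquad \int\psi\omega\,dr=\frac{\kappa^2(\alpha^{-2}-1)}{2}=\frac{(\alpha-\beta)^2}{2(1-\alpha^2)}.$$

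For general $f$, normalize $\min(f,k)+1/k$ and apply $T_{1-1/k}$ to obtain $f_k$. Then $f_k\to f$ in $L^1(\mu)$ and $\limsup\mathrm{Ent}f_k\le\mathrm{Ent}f$. Lower semicontinuity of relative entropy, applied to the other two terms, finishes the proof. ∎

### 4.3 From Tables to a Short Message

The next lemma contains the main argument. Just below correlation $\tau$, a query misses all copies of the target. A miss can be confirmed from a message of only about $m\rho\ln n$ nats. By Lemma 2, such a short message cannot make this event too rare at correlation $\alpha$.

**Lemma 3.** *Fix $\rho\in(1-\alpha^2,1)$, let $m=n^{o(1)}$, and put $N=n^\rho\ln n$. Let $x\sim\mu$, a random variable $W$, and a random set $L\subseteq\{1,\dots,mn\}$ be jointly distributed. Put $y_\beta=\beta x+\sqrt{1-\beta^2}\,z$, where $z\sim\mu$ is independent of them. Let $S(W,y)\subseteq\{1,\dots,mn\}$ be a function of its arguments. Assume that*

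*(i) the mutual information $I(x;W)$ is $o(1)$;*

*(ii) $\mathbb E|L|\le m$, and with probability $1-o(1)$ we have $P(\ell\in L\mid W)\le p:=4(\ln n)/n$ for all $\ell$;*

*(iii) $|S(W,y_\alpha)|\le N$ with probability $1-o(1)$.*

*Then $P\left(L\cap S(W,y_\alpha)=\emptyset\right)\ge n^{-m(E(\alpha,\rho)+o(1))}$.*

**Proof.** Fix $\beta\in(0,\tau)$.

*Step 1: at correlation $\beta$, all copies are missed.* By (i) and Pinsker's inequality, the law of $(W,x)$ is within $o(1)$ of the product of its marginals in total variation. The laws of $(W,y_\alpha)$ and $(W,y_\beta)$ are then within $o(1)$ of the same product. Hence, with probability $1-o(1)$, we have both $|S(W,y_\beta)|\le N$ and $f_W(x)\le2$, where $f_W$ is the conditional density of $x$.

Fix a value of $W$ for which the bound in (ii) holds, and define
$$h_\ell(x)=f_W(x)\,\mathbf 1\{f_W(x)\le2\}\,P(\ell\in L\mid x,W),$$
$$Q_\ell=\{y:\ \ell\in S(W,y),\ |S(W,y)|\le N\}.$$
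Then $0\le h_\ell\le2$, $\int h_\ell\,d\mu\le p$, and $\sum_\ell\mu(Q_\ell)\le N$. By (5) and concavity,
$$\sum_\ell\int_{Q_\ell}T_\beta h_\ell\,d\mu\le2mn\,p^{\frac1{1+r}}\left(\frac Nn\right)^{\frac r{r+\beta^2}}=n^{\frac r{1+r}-\frac{\tau^2r}{r+\beta^2}+o(1)}.$$
Since $\beta<\tau$, the exponent is negative for a small fixed $r$. Therefore $L\cap S(W,y_\beta)=\emptyset$ with probability $1-o(1)$.

*Step 2: the message.* Let $\varphi$ be an independent uniformly random map from $\{1,\dots,mn\}$ to a set of size $M=\lceil mN\ln n\rceil$. Put $U=(W,\varphi,\varphi(L))$ and consider the event
$$\mathcal A(U,y):\quad \varphi(L)\cap\varphi(S(W,y))=\emptyset .$$
It implies $L\cap S(W,y)=\emptyset$. False matches with a set of size at most $N$ have probability at most $mN/M=o(1)$. Step 1 thus gives $P(\mathcal A(U,y_\beta))=1-o(1)$.

The size of $\varphi(L)$ has mean at most $m$, and hence entropy at most $\ln(e(m+1))$. Given the size, each element costs at most $\ln M$. Therefore
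$$I(x;U)\le I(x;W)+\ln(e(m+1))+m\ln M=(\rho+o(1))\,m\ln n. \tag{6}$$

*Step 3: changing the correlation.* Apply Lemma 2 to the conditional density of $x$ given $U$, and average. The mean entropy of this density is $I(x;U)$, so
$$\mathrm{KL}\left((U,y_\beta)\,\|\,(U,y_\alpha)\right)\le\frac{(\alpha-\beta)^2}{(1-\alpha^2)(1-\beta^2)}\,I(x;U).$$
Let $\delta_0=P(\mathcal A(U,y_\alpha))$. By data processing, the left side is at least $(1-o(1))\ln(1/\delta_0)-\ln2$. Together with (6), this gives
$$\limsup_{n\to\infty}\frac{\ln(1/\delta_0)}{m\ln n}\le\frac{\rho\,(\alpha-\beta)^2}{(1-\alpha^2)(1-\beta^2)}.$$
As $\beta$ increases to $\tau$, we have $1-\beta^2\to\rho$, and the right side tends to $E(\alpha,\rho)$. ∎

### 4.4 The Lower Bound

**Theorem 2.** *Fix $c,s\in(0,1)$ and $\rho\in(1-\alpha^2,1)$, where $\alpha=(1-c)s/(1-cs)$. Let $m=n^{o(1)}$ and $d/(m\ln n)\to\infty$. Every directory index and every keyed index of cost $n^\rho$ has error rate at least*
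$$n^{-m(E(\alpha,\rho)+o(1))},$$
*even when all objects have norm one.*

**Proof.** Choose $0<\gamma_0<cs$ and $(s-\gamma_0)/(1-\gamma_0)<\alpha_1<1$. Then $\alpha_1>\alpha$, and $\alpha_1$ can be made arbitrarily close to $\alpha$.

Draw independent standard Gaussian vectors $x_1,\dots,x_n,z\in\mathbb R^{d-1}$ and a uniform index $i$. Put $x=x_i$ and $y=\alpha_1x+\sqrt{1-\alpha_1^2}\,z$. Obtain the objects $o_1,\dots,o_n$ and the query $q$ by applying
$$v\mapsto\left(\sqrt{\gamma_0},\ \sqrt{1-\gamma_0}\ v/\|v\|\right)$$
to $x_1,\dots,x_n$ and $y$.

By Gaussian concentration, except with probability $ne^{-\Omega(d)}=n^{-\omega(m)}$, the object $o_i$ has score at least $s$ and all others have score below $cs$. The instance is then valid, and the search fails unless it reads $o_i$. We check the hypotheses of Lemma 3, with $\alpha_1$ in place of $\alpha$.

*Directory index.* Let $W$ consist of the seed and the directory. Let $L$ be the set of slots holding $o_i$, and $S$ the set of slots read. Since the $x_j$ are independent and identically distributed,
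$$I(x;W)\le\frac1n\sum_jI(x_j;W)\le\frac1nI(x_1,\dots,x_n;W)=o(1).$$
The choice of $i$ is independent of $W$ and of the contents of the slots. Hence $P(\ell\in L\mid W)\le1/n$, which gives (ii). Markov's inequality on valid instances gives (iii).

*Keyed index.* Let $W$ consist of the seed, $i$, and the other objects with their tags. It is independent of $x$. The other objects divide each table into $n$ gaps. Let $L$ consist of the $m$ gaps into which $o_i$ falls. In each table, the conditional probabilities of the gaps are distributed as the spacings of $n-1$ uniform points. Each exceeds $p$ with probability $(1-p)^{n-1}\le n^{-3}$, which gives (ii).

Run the search for at most $n^\rho$ accesses on the tables without $o_i$. Inserting $o_i$ can change the answer to an access only if $o_i$ falls into one particular gap. Let $S$ be the set of these gaps, so that (iii) holds. If $L\cap S=\emptyset$, the runs with and without $o_i$ coincide, and $o_i$ is not read.

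In both models, the probability of failing on a valid instance is thus at least
$$n^{-m(E(\alpha_1,\rho)+o(1))}-n^{-\omega(m)}.$$
Some fixed valid instance has at least this failure probability. Letting $\alpha_1$ decrease to $\alpha$ proves the theorem. ∎

We now combine Theorem 2 with Theorem 1, applied with $\rho-2\varepsilon$ in place of $\rho$, and let $\varepsilon$ tend to zero.

**Corollary 2.** *Under the assumptions of Theorem 2, suppose also that $d=n^{o(1)}$. Let $\delta^*$ be the infimum of the error rates of directory indexes with $mn$ slots, at most $n/\ln n$ directory bits, and cost $n^\rho$. Then*
$$\lim_{n\to\infty}\frac{\ln(1/\delta^*)}{m\ln n}=\frac{(\alpha-\sqrt{1-\rho})^2}{1-\alpha^2}.$$

## 5. Conclusion

For directory indexes with $n^{o(1)}$ copies per object and dimension $m\log n\ll d\le n^{o(1)}$, we have determined the exact exponent relating the number of tables, the query cost and the error rate of $c$-AMIP search. One table is worth a factor $n^{-E(\alpha,\rho)+o(1)}$. This factor is attained on every dataset, with the parameters chosen at query time, and neither a learned layout nor correlated tables improve it.

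The results are asymptotic, and the constants of BarrierLSH are large. The lower bound does not cover graph traversals, coded slots, or $m$ of order $d/\log n$ and above. The optimal error rate with polynomially many copies per object remains open.
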